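# A short proof of the implicit bias of online learning in overparameterized quadratic networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a two-layer student network with quadratic activations and $p$ hidden units, which learns a teacher with $p^*\le p$ orthonormal hidden units. Bocchi, Regimbeau, Lucibello, Saglietti and Cammarota claimed that, at small learning rate, the student ends at the zero-error solution nearest to its orthonormal initialization. Their argument relies on a closure assumption and does not establish convergence. We give a short, unconditional proof. One singular value decomposition makes the overlap equations diagonal, which yields both the conserved quantity and the nearest solution. Replacing the linear terms of the squared distance to that solution by logarithms then gives a Lyapunov function, and convergence follows. The same function handles the order-parameter equations at finite learning rate, below an explicit threshold proportional to $p$. We also show that the claim fails for general non-orthogonal initializations.

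## 1 Introduction

We consider a one-hidden-layer network with quadratic activation, trained with the square loss on Gaussian inputs labelled by a teacher of the same type. When the student width $p$ is at least the teacher width $p^*$, and $p>1$, the weights that reproduce the teacher form a continuous manifold. This raises two questions:

1. **Convergence:** does the learning dynamics reach the manifold?
2. **Selection:** at which point does it arrive?

Convergence has been examined in several regimes. For $p^*=1$, the escape of one-pass stochastic gradient descent (SGD) from the uninformative region is analyzed in Ref. [1]. For $p$ at least the input dimension $N$, Ref. [2] proves that gradient flow recovers the teacher. For general widths, Ref. [3] obtains recovery from the stable manifold theorem and a classification of the local minima. That theorem assumes an initialization with a density, so it does not directly cover orthonormal frames, which have measure zero. Ref. [3] also treats orthonormal frames at widths proportional to $N$, but there it follows the learned function and not the weights. If a trace term is removed from the risk, the dynamics becomes Oja's flow, which has been analyzed through a closed-form solution [4] and through a nonlinear change of variables [5].

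Selection is the subject of the Claim in Section 4.1 of Bocchi et al. [6]: the limit is the zero-error solution at minimal Euclidean distance from the initial weights. They locate this solution with Lagrange multipliers. They then use power series of matrices to argue that the polar factor of the student–teacher overlap is conserved. This step assumes that the student–student overlap remains a matrix function of the initial overlaps. Both that assumption and the convergence of the trajectory are supported by numerical evidence. We know of no complete earlier proof.

In this work we prove the Claim and the conservation law in the setting of Ref. [6], for all $p\ge p^*$. The proof takes three short paragraphs (Section 4.1). It uses only the singular value decomposition, uniqueness for ordinary differential equations (ODEs), and $\log a\le a-1$.

Its ingredients have precedents. Invariant diagonal configurations are used in Refs. [2, 7], and finding the nearest solution is the orthogonal Procrustes problem [8]. Lyapunov functions of the form $x-\log x$ go back to Volterra, see Ref. [9], and related structures appear for quadratic models in Refs. [10, 11]. Up to sign and constants, our function is the information criterion of Miao and Hua [12] for subspace learning; see also Ref. [13]. What we add is an identity for its derivative along the present dynamics. This identity makes it unnecessary to solve the flow or to study its saddle points.

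## 2 The model

The rows of $W\in\mathbb R^{p\times N}$ and $W^*\in\mathbb R^{p^*\times N}$ are the student and teacher perceptrons, with $p\ge p^*$ and $W^*W^{*T}=NI_{p^*}$. For a standard Gaussian input $x\in\mathbb R^N$, the pre-activations and outputs are

$$
u=\frac{W^*x}{\sqrt N},\qquad \lambda=\frac{Wx}{\sqrt N},\qquad y=\frac{|u|^2}{p^*},\qquad \hat y=\frac{|\lambda|^2}{p}.
$$

The population risk is $\mathcal R=\langle(\hat y-y)^2\rangle$, where brackets denote the Gaussian average. It vanishes exactly when $W^TW/p=W^{*T}W^*/p^*$. This forces the rows of $W$ into the row space of $W^*$, so the zero-error solutions are

$$
\overline W_S=\sqrt{p/p^*}\;SW^*,\qquad S\in\mathbb R^{p\times p^*},\quad S^TS=I_{p^*}.
$$

Distances between weight matrices are measured in the Frobenius norm $\|\cdot\|$.

## 3 Online learning

The order parameters are $\rho=WW^{*T}/N$ and $Q=WW^T/N$. In the high-dimensional description of one-pass SGD with learning rate $\eta$ [6, 14, 15], their values after $\alpha N$ samples obey

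$$
\frac{d\rho}{d\alpha}=\langle Fu^T\rangle,\qquad
\frac{dQ}{d\alpha}=\langle F\lambda^T+\lambda F^T\rangle+\langle FF^T\rangle,\qquad
F=\frac{4\eta}{p}(y-\hat y)\lambda. \tag{1}
$$

Here $(u,\lambda)$ is a centered Gaussian vector with $\langle uu^T\rangle=I$, $\langle\lambda u^T\rangle=\rho$ and $\langle\lambda\lambda^T\rangle=Q$.

The analysis of Ref. [6] takes $\eta\to0$ at fixed $t=\eta\alpha$, which removes the term $\langle FF^T\rangle$. The remaining equations are satisfied exactly, at every $N$, by the overlaps of the gradient flow $dW/dt=-N\nabla\mathcal R$.

To clear the constants, set

$$
A=\sqrt{\frac{p^*}{p}}\,\rho,\qquad G=\frac{p^*}{p}\,Q,\qquad s=\operatorname{tr}G-p^*,\qquad \tau=\frac{8t}{pp^*},
$$

and let a dot denote $d/d\tau$. Wick's theorem (Appendix A.1) puts the gradient-flow equations in the form

$$
\dot A=\Big(1-\frac s2\Big)A-GA,\qquad \dot G=2AA^T-2G^2-sG. \tag{2}
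$$

The flow exists for all times, because $\mathcal R$ is non-increasing and $\mathcal R\ge\langle\hat y-y\rangle^2=(s/p^*)^2$, which keeps $W$ bounded. Expanding the square gives the rescaled squared distance to a zero-error solution:

$$
D(S):=\frac{p^*}{pN}\,\|W-\overline W_S\|^2=s+2p^*-2\operatorname{tr}(S^TA). \tag{3}
$$

**Initialization.** As in Eq. (8) of Ref. [6], we take $Q(0)=I_p$. There the entries of $\rho_0=\rho(0)$ are small independent Gaussians. We require only that $\rho_0$ have rank $p^*$, which then holds almost surely. This requirement is necessary: by (2) the kernel of $A$ is constant in time, whereas $A=S$ has full rank at a zero-error solution. Initial overlaps are always understood to come from actual weights, so that $Q(0)-\rho_0\rho_0^T$ is positive semidefinite.

## 4 Results

Section 4.1 contains the whole proof of the Claim. Section 4.2 treats finite learning rates and other initializations, and is not needed for that proof.

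### 4.1 Convergence to the nearest solution

> **Theorem.** Let $Q(0)=I_p$, let $\rho_0$ have rank $p^*$, and set $\bar S=\rho_0(\rho_0^T\rho_0)^{-1/2}$. Along the gradient flow:
>
> (i) $\rho(t)\,[\rho(t)^T\rho(t)]^{-1/2}=\bar S$ for all $t\ge0$;
>
> (ii) $\overline W_{\bar S}$ is the unique zero-error solution nearest to $W(0)$, and also to every later $W(t)$;
>
> (iii) $W(t)\to\overline W_{\bar S}$ as $t\to\infty$.

**Conservation.** For orthogonal matrices $R$ and $O$, the substitution $(A,G,S)\mapsto(RAO,\,RGR^T,\,RSO)$ preserves (2) and (3), and sends $\bar S$ to $R\bar SO$. It also fixes $G(0)$, a multiple of the identity. By the singular value decomposition, we may therefore assume that $A(0)$ is rectangular diagonal, with positive diagonal entries.

The right-hand sides of (2) are diagonal whenever $A$ and $G$ are. By uniqueness, the solution stays diagonal. Its diagonal entries $a_k$ and $g_k$ satisfy

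$$
\dot a_k=\Big(1-g_k-\frac s2\Big)a_k,\qquad \dot g_k=2a_k^2-2g_k^2-sg_k, \tag{4}
$$

where we put $a_k=0$ for $k>p^*$. The first equation keeps $a_1,\dots,a_{p^*}$ positive. Hence $A(A^TA)^{-1/2}$ is at all times the matrix whose columns are the coordinate vectors $e_1,\dots,e_{p^*}$. This proves (i).

**The nearest solution.** The columns $S_k$ of any admissible $S$ are unit vectors, so (3) gives

$$
D(S)-D(\bar S)=2\sum_{k\le p^*}a_k(1-S_{kk})=\sum_{k\le p^*}a_k\,|S_k-e_k|^2.
$$

This is positive unless $S=\bar S$, which proves (ii).

**Convergence.** In the formula $D(\bar S)=s-2\sum_{k\le p^*}(a_k-1)$, replace $a_k-1$ by its lower bound $\log a_k$:

$$
V:=s-2\sum_{k\le p^*}\log a_k\;\ge\;D(\bar S)\;\ge\;0. \tag{5}
$$

Let $\theta_k=1$ for $k\le p^*$ and $\theta_k=0$ otherwise, so that $s=\sum_k(g_k-\theta_k)$. By (4),

$$
\begin{aligned}
-\dot V&=\sum_{k\le p}\Big[2g_k^2+sg_k-2a_k^2+\theta_k(2-2g_k-s)\Big]\\
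&=s^2+2\sum_{k\le p}(g_k-\theta_k)^2+2\sum_{k\le p^*}(g_k-a_k^2).
\end{aligned}\tag{6}
$$

Every term in the last line is non-negative, since $a_k^2\le g_k$ by the Cauchy–Schwarz inequality. Thus $V$ is non-increasing. As $V\ge0$, the right-hand side of (6) is integrable, so it tends to zero along some sequence $\tau_n\to\infty$.

Along this sequence $s\to0$ and $a_k^2\to1$ for $k\le p^*$. These $a_k$ are positive, so $a_k\to1$ and $V(\tau_n)\to0$. Monotonicity gives $V(\tau)\to0$, and then $D(\bar S)\to0$ by (5). This proves (iii). $\blacksquare$

### 4.2 Scope of the result

**Time of learning.** Identity (6) also controls the risk. For diagonal overlaps, formula (8) of Appendix A.1 reads

$$
E:=p^{*2}\mathcal R=s^2+2\sum_{k\le p}(g_k-\theta_k)^2+4\sum_{k\le p^*}(g_k-a_k^2). \tag{7}
$$

Comparing with (6) gives $E/2\le-\dot V\le E$. Since $s(0)=0$ and $V\to0$, integration determines the area under the learning curve up to a factor of two:

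$$
\frac{p}{8p^*}V_0\le\int_0^\infty\mathcal R\,dt\le\frac{p}{4p^*}V_0,\qquad V_0=-\log\det\Big(\frac{p^*}{p}\rho_0^T\rho_0\Big).
$$

As $\mathcal R$ is non-increasing, it follows that $\mathcal R(t)\le pV_0/(4p^*t)$. If the singular values of $\rho_0$ are of order $\epsilon$, any fixed risk level is therefore reached in a time $O(\log(1/\epsilon))$.

**Finite learning rate.** The numerical experiments of Ref. [6] use a small positive $\eta$. The same function $V$ covers the full equations (1).

> **Proposition 1.** Under the hypotheses of the Theorem, suppose that
> $$0<\eta<\eta_0:=\frac{pp^*}{24(p^*+2)}.$$
> Then the solution of (1) exists for all times and satisfies (i)–(iii), with distances computed from the overlaps through (3).

The extra term $\langle FF^T\rangle$ is diagonal when the overlaps are, and it is too small to offset (6). Appendix A.2 gives the proof. The threshold does not depend on $\rho_0$. For $p=6$ and $p^*=3$ it equals $0.15$, which covers the value $\eta=0.01$ used in Figure 3 of Ref. [6].

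**Other initializations.** Ref. [6] computes the nearest solution for arbitrary $W(0)$, although its dynamical argument uses $Q(0)=I_p$. Some restriction on $W(0)$ is unavoidable.

> **Proposition 2.** Consider the gradient flow from any $W(0)$ for which $\rho_0$ has rank $p^*$.
>
> (a) If $Q(0)$ commutes with $\rho_0\rho_0^T$, then (i)–(iii) hold.
>
> (b) If these matrices do not commute, then the conservation law (i) fails.
>
> (c) If they do not commute and $(p,p^*)=(2,1)$, then $W(t)$ does not converge to the zero-error solution nearest to $W(0)$.

The proof is in Appendix A.3. For example, part (c) applies to

$$
Q(0)=\begin{pmatrix}1&\zeta\\ \zeta&1\end{pmatrix},\qquad \rho_0=\begin{pmatrix}\epsilon\\0\end{pmatrix}
$$

for all small nonzero $\epsilon$ and $\zeta$. The Claim thus fails for some initializations arbitrarily close to orthonormal ones.

## 5 Discussion

The selection of the nearest solution has a simple mechanism. After one rotation of the hidden units, each teacher perceptron overlaps with a single student perceptron. The dynamics preserves this pairing and the signs of the overlaps. Exactly one zero-error solution has the same pairing and signs, and it is the nearest one.

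The logarithms in $V$ explain why no landscape analysis is needed. The function is infinite wherever some teacher direction is missed, in particular at the saddles responsible for the plateau. Since $V$ starts finite and never increases, the trajectory cannot accumulate at such points.

Our statements concern gradient flow and the deterministic equations (1). They do not address the fluctuations of SGD at finite $N$, and the threshold $\eta_0$ is not claimed to be sharp. It would also be interesting to bound the gap between the selected solution and the nearest one when $Q(0)$ is only close to the identity, as happens for independent Gaussian weights.

## Appendix

### A.1 Equations for the overlaps

Put $z=\sqrt{p^*/p}\,\lambda$ and $\xi=|z|^2-|u|^2=p^*(\hat y-y)$. Then $\langle zz^T\rangle=G$, $\langle zu^T\rangle=A$ and $\langle\xi\rangle=s$. In these variables, (1) becomes

$$
\dot A=-\tfrac12\langle\xi\,zu^T\rangle,\qquad \dot G=-\langle\xi\,zz^T\rangle+\kappa\Gamma,
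$$

where $\Gamma=\langle\xi^2zz^T\rangle$ and $\kappa=2\eta/(pp^*)$. Wick's theorem gives

$$
\langle\xi\,zu^T\rangle=sA+2GA-2A,\qquad \langle\xi\,zz^T\rangle=sG+2G^2-2AA^T.
$$

Thus (1) is the system (2) with $\kappa\Gamma$ added to $\dot G$, and gradient flow is the case $\kappa=0$. In the same way,

$$
E=\langle\xi^2\rangle=s^2+2\big(\operatorname{tr}G^2-2\operatorname{tr}AA^T+p^*\big). \tag{8}
$$

### A.2 Finite learning rate

We prove Proposition 1, working on the maximal interval of existence of the solution.

**The overlaps stay diagonal.** By Wick's theorem, $\Gamma$ is a polynomial in $(A,G)$, and it transforms like $G$ under the rotations of Section 4.1. For $k\ne k'$, each monomial of $\xi^2z_kz_{k'}$ has an odd number of factors with index $k$. Every Wick pairing therefore joins two different indices, and vanishes when $A$ and $G$ are diagonal.

So $\Gamma$ is diagonal, and (4) holds with $\kappa\Gamma_{kk}$ added to $\dot g_k$. The proofs of (i) and (ii) are unchanged.

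**The covariance stays positive semidefinite.** This property is equivalent to $b_k:=g_k-a_k^2\ge0$ for all $k$. While it holds, $\Gamma_{kk}\ge0$, and so

$$
\dot b_k=-(2g_k+s)b_k+\kappa\Gamma_{kk}\ge-(2g_k+s)b_k.
$$

If all $b_k(0)$ are positive, none of them can therefore reach zero. If some vanish, continuous dependence on the initial condition gives $b_k\ge0$.

**The extra term is bounded by the risk.** Represent $(u,z)$ as a linear function of a standard Gaussian vector $x$. Then $\xi=x^T\Delta x$ for a symmetric matrix $\Delta$, with $\operatorname{tr}\Delta=s$ and $E=s^2+2\|\Delta\|^2$. For a unit vector $v$, two Gaussian integrations by parts give

$$
\begin{aligned}
\langle\xi^2(v\cdot x)^2\rangle&=E+\langle\partial_v^2(\xi^2)\rangle
=E+8|\Delta v|^2+4s\,v^T\Delta v\\
&\le E+10\|\Delta\|^2+2s^2\le 6E.
\end{aligned}
$$

Hence $\Gamma_{kk}\le6g_kE$. Summing over $k$, we obtain

$$
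\kappa\operatorname{tr}\Gamma\le6\kappa(p^*+s)E\le\frac{\eta}{2\eta_0}E\qquad\text{whenever }s\le2. \tag{9}
$$

**The norms stay bounded.** Taking the trace of the equation for $G$ and using (8),

$$
\dot s=-(E-\kappa\operatorname{tr}\Gamma)+p^*(2-s)-2\sum_{k\le p^*}a_k^2.
$$

By (9), this is strictly negative at $s=2$. Since $s(0)=0$, we have $s<2$ throughout. Then $0\le a_k^2\le g_k\le p^*+2$, so the solution exists for all times.

**Convergence.** Denote the last line of (6) by $\Phi$. Now $\dot V=-\Phi+\kappa\operatorname{tr}\Gamma$, and $E\le2\Phi$ by (7). Therefore (9) gives

$$
\dot V\le-(1-\eta/\eta_0)\,\Phi.
$$

So $V$ is non-increasing and $\Phi$ is integrable. The argument following (6) yields $D(\bar S)\to0$. $\blacksquare$

### A.3 Non-orthogonal initializations

We prove Proposition 2.

**(a)** Choose $R$ to diagonalize $G(0)$ and $A(0)A(0)^T$ simultaneously, listing the nonzero eigenvalues of the latter first. The first $p^*$ rows of $RA(0)$ are then nonzero and mutually orthogonal, and the others vanish. A suitable $O$ makes $RA(0)O$ diagonal with positive diagonal entries. This diagonal form is all that the proof of the Theorem uses about the initialization.

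**(b)** Suppose that (i) holds, so that $A=\bar SH$ with $H=(A^TA)^{1/2}$. By (2), $GA=\bar SK$, where $K=(1-s/2)H-\dot H$ is symmetric. The matrix $HK=A^TGA$ is symmetric, so $H$ and $K$ commute. Then $GAA^T=\bar SKH\bar S^T$ is symmetric as well. Hence $G$ commutes with $AA^T$, in particular at time zero.

**(c)** Here $A$ is a nonzero vector $a\in\mathbb R^2$. By (3), the solution nearest to $W(0)$ corresponds to $S=a_0/|a_0|$, where $a_0=a(0)$.

Let $\mu_0\ge1$ be the largest number for which $G(0)-\mu_0a_0a_0^T$ is positive semidefinite. This $2\times2$ matrix is singular, so it equals $c_0c_0^T$ for some vector $c_0$. Starting from $\mu_0$ and $c_0$, solve

$$
\dot\mu=2(1-\mu),\qquad \dot c=-Gc-\frac s2c.
$$

Both $G$ and $\mu aa^T+cc^T$ solve the linear equation $\dot Z=2aa^T-GZ-ZG-sZ$ with the same initial value. Thus $G=\mu aa^T+cc^T$ at all times, with $\mu\ge1$.

Non-commutation means that $c_0$ is nonzero and is neither parallel nor orthogonal to $a_0$. The vectors $a$ and $c$ solve homogeneous linear equations, so they never vanish. Let $\varphi$ and $\varphi+\gamma$ be continuous choices of their polar angles. After changing the sign of $c$ and reflecting the plane if necessary, we have $0<\gamma(0)<\pi/2$.

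The component of $\dot a$ transverse to $a$ comes from the term $-(a\cdot c)c$. The component of $\dot c$ transverse to $c$ comes from $-\mu(a\cdot c)a$. Therefore

$$
\dot\varphi=-|c|^2\sin\gamma\cos\gamma,\qquad \dot\gamma=\big(\mu|a|^2+|c|^2\big)\sin\gamma\cos\gamma.
$$

The constants $0$ and $\pi/2$ solve the second equation, so $\gamma$ stays strictly between them. It follows that $0<-\dot\varphi<\dot\gamma$. The vector $a$ thus turns monotonically through a total angle strictly between $0$ and $\pi/2$, and it cannot converge to $a_0/|a_0|$. $\blacksquare$
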